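# Edelstein's Rotations Are Universal

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bauschke, Gretchko, Moursi, and Saurette estimated the orbit of Edelstein's affine isometry, up to constant factors, along one factorially growing sequence of indices. We sharpen their theorem by finding the largest norm up to a vanishing error, the typical norm, and the number of returns to a ball. We then prove a two-sided estimate for *every* nonexpansive mapping on a Hilbert space and *every* index: up to an absolute factor, an orbit is exactly as far from its starting point as an orbit of some affine isometry assembled from plane rotations.

## 1. Introduction.

Throughout, $X$ is a real Hilbert space. A mapping $T\colon X\to X$ is *nonexpansive* if $\|Tx-Ty\|\le\|x-y\|$ for all $x,y$. How can the distances $\|T^nx-x\|$ behave?

Browder and Petryshyn [5] showed that they are bounded exactly when $T$ has a fixed point. In finite dimensions the only alternative is divergence to infinity, by Roehrig and Sine [12]; see Całka [6] for proper metric spaces. In $\ell^2$ stranger things happen. Identify the plane with $\mathbb C$, take a positive nonincreasing sequence $(\xi_k)_{k\ge1}$, and set
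$$(\mathbf Ru)_k:=\xi_k+e^{2\pi i/k!}(u_k-\xi_k),\qquad\text{so that}\qquad \|\mathbf R^n0\|^2=4\sum_{k\ge1}\xi_k^2\sin^2(\pi n/k!).\tag{1}$$
For $\xi_k\equiv1$ this is Edelstein's example [9]: the orbit is unbounded, and yet $\mathbf R^{n!}0\to0$. Put $V_K:=\xi_1^2+\dots+\xi_K^2$. The main theorem of Bauschke, Gretchko, Moursi, and Saurette [2, Theorem 2] supplies indices $s_n\sim\frac12(n+2)!$ with
$$3V_{n+2}-O(1)\le\|\mathbf R^{s_n}0\|^2\le4V_{n+2}+o(1).\tag{2}$$
Further unbounded recurrent isometries were constructed by de Cornulier, Tessera, and Valette [7], by Das, Simmons, and Urbański [8], and by Navas [11].

We improve (2) in two ways. First, for $\mathbf R$ itself we show that
$$\max_{n\le K!}\|\mathbf R^n0\|^2=4V_K-\kappa+O(1/K)$$
for a constant $\kappa$. If $V_K\to\infty$, we obtain blow-up with an exact asymptotic along indices $t_j\sim j$. For Edelstein's weights, we obtain convergence to $0$ along indices $j^{2+o(1)}$ instead of $j!$, and the exponent $2$ is optimal.

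Second, and this is our main result, we remove all special assumptions on the mapping. There is an absolute constant $C$ such that every nonexpansive $T$ and every $x$ admit a finite measure $\nu$ on the circle with
$$\|T^nx-x\|^2\le\int\frac{\sin^2(n\theta/2)}{\sin^2(\theta/2)}\,d\nu(\theta)\le C\|T^nx-x\|^2\qquad\text{for all }n\ge1.$$
The integral is just (1), with the angles allowed to range over the whole circle. For isometries, such a formula holds with equality, by the classical theory of von Neumann and Schoenberg [13]. A general nonexpansive mapping is nonlinear and may shrink distances at every time scale. Equality can then fail, and to our knowledge the estimate is new.

Sections 2 and 3 treat $\mathbf R$. In Section 4 we approximate a general orbit by periodic sequences, and in Section 5 we compare consecutive approximations. These are combined in Section 6, and the main result follows in Section 7. Section 8 determines the sets of indices along which every fixed-point-free mapping must be unbounded.

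## 2. The largest and the typical norm of $\mathbf R^n0$.

Let $Q_K(n):=4\sum_{k\le K}\xi_k^2\sin^2(\pi n/k!)$, which has period $K!$. Comparison with a geometric series, as in [2], gives
$$0\le\|\mathbf R^n0\|^2-Q_K(n)\le4\pi^2\xi_K^2/K^2\qquad(0\le n\le K!).\tag{3}$$
We will repeatedly use the following observation.

> **(D)** A residue modulo $(k-1)!$ has $k$ lifts $n$ modulo $k!$, and the corresponding points $n/k!$ are equally spaced in $\mathbb R/\mathbb Z$.

Set
$$m_K:=4V_K-\max_nQ_K(n)=\min_n4\sum_{k\le K}\xi_k^2\cos^2(\pi n/k!).$$
By (D), a minimizer for $K-1$ has a lift with $n/K!$ within $1/(2K)$ of $1/2$ modulo $1$. Hence $0\le m_K-m_{K-1}\le\pi^2\xi_K^2/K^2$. So $m_K$ increases to a limit $\kappa$, and $\kappa-m_K\le\pi^2\xi_K^2/K$. Together with (3), this determines the maximum.

Now suppose that $V_K\to\infty$, and choose $n$ uniformly modulo $K!$. For $k\ge2$, (D) shows that $\cos(2\pi n/k!)$ has mean zero given $n$ modulo $(k-1)!$. These random variables are therefore orthogonal, and
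$$Q_K(n)=2(V_K-\xi_1^2)-2\sum_{k=2}^K\xi_k^2\cos(2\pi n/k!)$$
has variance at most $4\xi_1^2V_K$. Thus $Q_K/(2V_K)\to1$ in probability.

Define $K(N)$ by $K(N)!\le N<(K(N)+1)!$, so that $K(N)\sim\log N/\log\log N$. Choose $n$ uniformly in $\{1,\dots,N\}$ and put $K=K(N)-1$. The residue of $n$ modulo $K!$ is within $1/K$ of uniform in total variation. By (3), applied with $K+2$, we have $\|\mathbf R^n0\|^2=Q_K(n)+O(1)$. With probability at least $1-1/K$ we also have $K(n)\in\{K,K+1\}$. Consequently, $\|\mathbf R^n0\|^2/(2V_{K(n)})\to1$ in density. By the Koopman–von Neumann lemma, convergence in density is the same as convergence along a set of density one. We have proved the following.

**Theorem 1.** *There is a constant $\kappa$, depending on $(\xi_k)$, such that for every $K\ge1$,*
$$4V_K-\kappa\le\max_{n\le K!}\|\mathbf R^n0\|^2\le4V_K-\kappa+\frac{5\pi^2\xi_K^2}{K}.$$
*If $(\xi_k)\notin\ell^2$, then there are indices $t_1<t_2<\cdots$ with*
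$$t_j/j\to1\qquad\text{and}\qquad\|\mathbf R^{t_j}0\|^2\sim2V_{K(t_j)}\to\infty .$$
*For $\xi_k\equiv1$, this reads $\|\mathbf R^{t_j}0\|^2\sim2\log j/\log\log j$.*

## 3. Counting the returns.

In this section $\xi_k\equiv1$. Fix $r>0$, and let $\mathcal N(N,r)$ be the number of $n\in\{1,\dots,N\}$ with $\|\mathbf R^n0\|\le r$.

For an upper bound, put $h(u):=\exp(-2Kr^{-2}\sin^2\pi u)$. Laplace's method gives $\bar h:=\int_0^1h\sim r/\sqrt{2\pi K}$. Since $h$ has variation at most $2$ on $\mathbb R/\mathbb Z$, its sum over $k$ equally spaced points is at most $k\bar h+2$. Every $n$ that we count satisfies $\prod_{k\le K}h(n/k!)\ge e^{-K/2}$. Summing with the help of (D), and using Stirling's formula, we obtain
$$\mathcal N(K!,r)\le e^{K/2}\prod_{k\le K}(k\bar h+2)=e^{K/2}K!\,\bar h^K e^{O(\sqrt K\log K)}=\sqrt{K!}\,\Big(\frac r{\sqrt{2\pi}}+o(1)\Big)^K.$$

For a lower bound, fix $0<\rho<r/(2\pi)$ and an integer $M$ with $2\pi(\rho+M^{-1/2})<r$. Let $v=(v_k)_{M<k\le K}$ lie in the Euclidean ball of radius $\rho$ about $0$. By (D), there is a multiple $n\in\{1,\dots,K!\}$ of $M!$ such that each $n/k!$, $M<k\le K$, is within $1/(2k)$ of $v_k$ modulo $1$. Then $Q_K(n)^{1/2}\le2\pi(\rho+M^{-1/2})$. By (3), this $n$ is counted once $K$ is large.

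Each $n$ accounts for a box of volume $M!/K!$ in the torus $(\mathbb R/\mathbb Z)^{K-M}$. Each point of the torus has at most $(2K+1)^{4\rho^2}$ preimages in the ball, because an integer vector of norm at most $2\rho$ has $\ell^1$-norm at most $4\rho^2$. The ball has volume $(\rho\sqrt{2\pi e/K})^Ke^{o(K)}$. Therefore
$$\mathcal N(K!,r)\ge\sqrt{K!}\,\big(\rho\sqrt{2\pi}+o(1)\big)^K.$$
Letting $\rho\uparrow r/(2\pi)$ matches the upper bound. Monotonicity in $N$ handles the integers between consecutive factorials. In particular, $\mathcal N(N,r)=N^{1/2+o(1)}$.

Finally, let $r(N)\downarrow0$ so slowly that $\mathcal N(N,r(N))\ge N^{1/2-o(1)}$. The set of $n$ with $\|\mathbf R^n0\|\le r(n)$ then has $N^{1/2+o(1)}$ elements up to $N$. Conversely, if $n_1<n_2<\cdots$ and $\mathbf R^{n_j}0\to0$, then $j\le\mathcal N(n_j,1)+O(1)=o(\sqrt{n_j})$. Altogether:

**Theorem 2.** *Let $\xi_k\equiv1$. For each $r>0$,*
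$$\mathcal N(N,r)=\sqrt N\,\Big(\frac r{\sqrt{2\pi}}+o(1)\Big)^{K(N)}\qquad(N\to\infty).$$
*There are increasing indices $n_j=j^{2+o(1)}$ with $\mathbf R^{n_j}0\to0$, and every suborbit converging to $0$ satisfies $n_j/j^2\to\infty$.*

## 4. From a general orbit to periodic sequences.

From now on, $(x_n)_{n\ge0}$ is any sequence in $X$ with
$$\|x_{m+1}-x_{n+1}\|\le\|x_m-x_n\|\qquad(m,n\ge0),\tag{4}$$
for instance an orbit of a nonexpansive mapping. Put $f(n):=\|x_n-x_0\|$. The symbols $\lesssim$ and $\asymp$ hide absolute constants only. By (4) and the triangle inequality, $f$ is subadditive and
$$f(n)-2f(k)\le\|x_{k+n}-x_k\|\le\|x_{m+n}-x_m\|\le f(n)\qquad(0\le m\le k).\tag{5}$$
Until the end of Section 6, we fix an integer $n_*\ge1$ and assume that $f(n)\ge\varepsilon n$ for some $\varepsilon>0$. No constant will depend on $n_*$ or $\varepsilon$.

We first need substitutes for the factorials. Their selection adapts the discretization of concave functions used in interpolation theory [4]. Let $r_0:=\min_{n\ge1}f(n)>0$. For $r\ge r_0$, set
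$$\tau(r):=\max\{n:f(n)\le r\},\qquad\sigma(r):=r/\tau(r)\ge\varepsilon.$$
If $n\ge1$ and $f(n)\le r$, then $q=\lfloor r/f(n)\rfloor$ satisfies $q\ge r/(2f(n))$ and $qn\le\tau(r)$. Hence
$$\min\{r,\sigma(r)n\}\le2f(n)\qquad(n\ge1).\tag{6}$$

Given $r_{j-1}$, put $k_j:=\tau(r_{j-1})$ and $\sigma_j:=\sigma(r_{j-1})$. Let $r_j$ be the first of the numbers $2r_{j-1},4r_{j-1},8r_{j-1},\dots$ for which $\sigma(r_j)\le\sigma_j/2$. Since $\sigma\ge\varepsilon$, at some stage $j=J$ no such number exists. We then take for $r_J$ any number in this list with $r_J\ge\sigma_Jn_*$, and stop.

Set $N_0:=1$ and $N_j:=r_j/\sigma_j$ for $1\le j\le J$. Then $N_J\ge n_*$, and
$$f(k_j)\le r_{j-1}=\sigma_jk_j,\qquad N_j/k_j\in\{2,4,8,\dots\},\qquad k_{j+1}\ge2N_j\quad(j<J).\tag{7}$$
Since $\sigma(r_j/2)>\sigma_j/2$, inequality (6) gives
$$r_j\min\{1,n/N_j\}\le4f(n)\qquad(n\ge1).\tag{8}$$
This is also true for $j=0$. Split the indices into $I_1:=[1,N_1]$ and $I_j:=(N_{j-1},N_j]$ for $2\le j\le J$. The $r_j$ increase geometrically and the $\sigma_j$ decrease geometrically. So (8) yields, for $n\in I_i$,
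$$\sum_{j=0}^Jr_j\min\{1,n/N_j\}\le2r_{i-1}+2\sigma_in\le16f(n).\tag{9}$$

Now come the rotations. On $\mathbb T:=\mathbb R/2\pi\mathbb Z$, let $\phi_n(\theta):=|1-e^{in\theta}|^2$. We record the standard estimate
$$\frac1H\sum_{q=1}^H\phi_q(\theta)\asymp\min\{1,H^2\theta^2\}\qquad(H\ge1,\ |\theta|\le\pi).\tag{10}$$
Let $\Theta_k\subset\mathbb T$ consist of the multiples of $2\pi/k$. A $k$-periodic sequence $z=(z_a)$ in $X$ has Fourier coefficients $\hat z(\theta)=\frac1k\sum_{a=0}^{k-1}e^{-ia\theta}z_a$, for $\theta\in\Theta_k$, in the complexification of $X$. Let $\mu_z$ be the measure with mass $\|\hat z(\theta)\|^2$ at $\theta$. For real $h$, write $\mu_z(h):=\int h\,d\mu_z$ and $\|h\|_z:=\mu_z(h^2)^{1/2}$. Parseval's identity says that
$$\mu_z(\phi_n)=\frac1k\sum_{a=0}^{k-1}\|z_{a+n}-z_a\|^2.\tag{11}$$
If $z'$ is also $k$-periodic and $\|z'_a-z_a\|\le r$ for all $a$, then $\sum_\theta\|\hat z'(\theta)-\hat z(\theta)\|^2\le r^2$. The Minkowski and Cauchy–Schwarz inequalities give
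$$\|h\|_{z'}\le\|h\|_z+r\|h\|_\infty,\qquad|\mu_{z'}(h)-\mu_z(h)|\le2r\|h\|_z+r^2\|h\|_\infty.\tag{12}$$

Define $\mu_j:=\mu_z$, where $z$ repeats the block $x_0,\dots,x_{k_j-1}$. For $0\le a<k_j$ we have $\|z_{a+n}-x_{a+n}\|\le(1+n/k_j)f(k_j)$. Thus (5), (7), and (11) imply
$$\big|\mu_j(\phi_n)^{1/2}-f(n)\big|\le3r_{j-1}+\sigma_jn.\tag{13}$$
So $\mu_j$ models $f$ on $I_j$, with an error controlled by (9). The difficulty is to merge these models without losing a factor that grows with $J$.

## 5. From one period to the next.

A *weight* is a vector $c=(c_n)_{1\le n\le n_*}$ with nonnegative entries, extended by zero. For $\lambda>0$ and $1\le j\le J$, set
$$\psi_j:=\sum_{n\le N_j}c_n\phi_n,\qquad g_{j,\lambda}:=\frac{\psi_j}{\lambda+\psi_j}.$$
Put $\psi_0=g_{0,\lambda}=0$, and for $0\le j\le J$ let
$$\beta_j(c):=\sum_nc_n\min\{1,n^2/N_j^2\}.$$

In this section, fix $1\le j<J$ and a positive $\lambda\ge\beta_j(c)$. Abbreviate
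$$k=k_j,\quad K=k_{j+1},\quad N=N_j,\quad r=r_j,\quad\psi=\psi_j,\quad g=g_{j,\lambda},\quad G=\mu_j(g^2)^{1/2}.$$
By (7), $k\le N\le K$ and $\|x_{a+K}-x_a\|\le r$ for all $a\ge0$. We compare $\mu_j(g)$ with $\mu_{j+1}(g)$ in three steps.

**Step 1: Sliding the window.** With $B=2\sum_{n\le N}c_n$, we have
$$1-g=\frac{\lambda}{\lambda+B}\sum_{l\ge0}\Big(\frac{2\sum_{n\le N}c_n\cos n\theta}{\lambda+B}\Big)^l.$$
So $1-g$ is the Fourier transform of a symmetric probability distribution on $\mathbb Z$, and so is $(1-g)^2$. Therefore both $g$ and $\tilde g:=2g-g^2$ are summable nonnegative combinations of the $\phi_n$. Also, $0\le\tilde g\le\min\{1,2g\}$.

Let $z^m$ repeat the block $x_m,\dots,x_{m+k-1}$. By (4) and (11), $\mu_{z^m}(g)$ and $\mu_{z^m}(\tilde g)$ are nonincreasing in $m$. But $z^K$ is within $r$ of $z^0$, and $\mu_{z^0}=\mu_j$. Hence (12) gives, for *all* $0\le m\le K$,
$$0\le\mu_j(g)-\mu_{z^m}(g)\le2rG+r^2,\qquad0\le\mu_j(\tilde g)-\mu_{z^m}(\tilde g)\le4rG+r^2.$$
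Since $g^2=2g-\tilde g$, it follows that $\mu_{z^m}(g^2)\le G^2+4rG+r^2$. So $\|g\|_{z^m}\le G+2r$.

Let $Z$ repeat the block $x_0,\dots,x_{K-1}$, so that $\mu_Z=\mu_{j+1}$. For $0\le m<K$, let $y^m$ repeat $Z_m,\dots,Z_{m+k-1}$. Since $\|Z_a-x_a\|\le r$ for $0\le a<2K$, the sequence $y^m$ is within $r$ of $z^m$. Another use of (12) gives
$$|\mu_{y^m}(g)-\mu_j(g)|\le4rG+6r^2.\tag{14}$$

**Step 2: Averaging over the windows.** For $\zeta\in\Theta_k$,
$$\hat y^m(\zeta)=\sum_{\theta\in\Theta_K}\hat Z(\theta)e^{im\theta}\cdot\frac1k\sum_{a=0}^{k-1}e^{ia(\theta-\zeta)}.$$
When we average the squared norm over $0\le m<K$, the cross terms vanish. So the average of $\mu_{y^m}(g)$ is $\mu_{j+1}(\Pi g)$, where
$$\Pi g(\theta):=\sum_{\zeta\in\Theta_k}P(\theta-\zeta)g(\zeta),\qquad P(t):=\Big|\frac1k\sum_{a=0}^{k-1}e^{iat}\Big|^2.$$
Thus (14) gives
$$|\mu_{j+1}(\Pi g)-\mu_j(g)|\le4rG+6r^2.\tag{15}$$

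**Step 3: Removing $\Pi$.** Since $\sum_{n\le N}c_nn^2\le\lambda N^2$, we have
$$|\psi''|\le2\lambda N^2,\qquad|\psi'|\le2\sum_{n\le N}c_nn\sqrt{\phi_n}\le2N\sqrt{\lambda\psi}\le N(\lambda+\psi).$$
Differentiating $g$, we find
$$|g'|\le N,\qquad|g''|\le4N^2,\qquad|g'|\le\frac2\lambda\sum_{n\le N}c_nn\sqrt{\phi_n}.\tag{16}$$

Let $\delta(\theta)$ be the distance from $\theta$ to $\Theta_k$, and put $w:=\min\{1,N\delta\}$. The numbers $P(\theta-\zeta)$, $\zeta\in\Theta_k$, sum to $1$, and a nearest $\zeta$ receives at least $1-k^2\delta^2$. Taylor's formula therefore yields
$$|\Pi g-g|\le|g'|\,w/N+3w^2\tag{17}$$
where $N\delta\le1$. Elsewhere (17) is trivial, because $0\le g\le1$. It remains to bound $\|w\|_Z$ and $\|g'\|_Z$.

Put $H=N/k$. For $1\le q\le H$ and $0\le a<K$, (7) gives $\|Z_{a+qk}-Z_a\|\le r+qf(k)\le2r$. By (10), $w^2\lesssim\frac1H\sum_{q\le H}\phi_{qk}$. So (11) shows that
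$$\|w\|_Z\lesssim r.\tag{18}$$

To estimate $\|g'\|_Z$, we smooth out the jump of $Z$ at the end of its period. Set
$$\tilde Z_a:=\frac aKx_a+\Big(1-\frac aK\Big)x_{a+K}\qquad(0\le a\le K).$$
As $\tilde Z_0=\tilde Z_K$, this defines a $K$-periodic sequence, and it is within $r$ of $Z$. Let $0\le a<K$ and $1\le n\le N$. If $a+n\le K$, then
$$\tilde Z_{a+n}-\tilde Z_a=\frac aK(x_{a+n}-x_a)+\Big(1-\frac aK\Big)(x_{a+n+K}-x_{a+K})+\frac nK(x_{a+n}-x_{a+n+K}).$$
If $a+n>K$, then $\|\tilde Z_a-x_a\|\le(K-a)r/K$ and $\|\tilde Z_{a+n}-x_{a+n}\|\le(a+n-K)r/K$. In both cases, (8) gives
$$\|\tilde Z_{a+n}-\tilde Z_a\|\le f(n)+nr/K\le5f(n).$$
Thus $\|\sqrt{\phi_n}\|_{\tilde Z}\le5f(n)$ by (11). Now (12) and (16) give
$$\|g'\|_Z\le\frac{10}\lambda\sum_{n\le N}c_nnf(n)+rN.\tag{19}$$

Integrate (17) against $\mu_Z$, apply Cauchy–Schwarz with (18) and (19), and add (15). Since $r/N=\sigma_j$, the outcome is
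$$|\mu_{j+1}(g_{j,\lambda})-\mu_j(g_{j,\lambda})|\lesssim r_j\,\mu_j(g_{j,\lambda}^2)^{1/2}+r_j^2+\frac{\sigma_j}\lambda\sum_{n\le N_j}c_nnf(n).\tag{20}$$

## 6. Estimating $\sum c_nf(n)^2$.

Write $E(c):=\sum_nc_nf(n)^2$. Call a positive vector $\boldsymbol\lambda=(\lambda_0,\dots,\lambda_J)$ *admissible* for $c$ if $\lambda_j\ge\beta_j(c)$ for all $j$, and $\lambda_j\ge2\lambda_{j+1}$ for $j<J$. For such a vector, put $\Lambda_j:=[\lambda_j,\lambda_{j-1}]$ for $1\le j<J$, and $\Lambda_J:=(0,\lambda_{J-1}]$. Define
$$L_j:=\int_{\Lambda_j}\mu_j(g_{j,\lambda}^2)\,d\lambda,\qquad L(c,\boldsymbol\lambda):=\sum_{j=1}^JL_j,\qquad\Gamma(\boldsymbol\lambda):=\sum_{j=0}^J\lambda_jr_j^2.$$
We drop the arguments and show that $E$ and $L$ are comparable up to an error of order $\Gamma$.

Set $E^*:=\sum_j\sum_{n\in I_j}c_n\mu_j(\phi_n)$. Admissibility gives
$$\sum_{j=1}^J\sum_{n\in I_j}c_n(r_{j-1}^2+\sigma_j^2n^2)\le\sum_{j=0}^Jr_j^2\beta_j(c)\le\Gamma.\tag{21}$$
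Hence, by (13),
$$|\sqrt{E^*}-\sqrt E|\le\sqrt{10\Gamma}.\tag{22}$$

The derivative of $\lambda g_{j,\lambda}$ with respect to $\lambda$ is $g_{j,\lambda}^2$. Integrating and regrouping, we obtain $L=\sum_{j=0}^{J-1}A_j+\sum_{j=1}^{J-1}B_j$, where
$$A_j:=\lambda_j\,\mu_{j+1}(g_{j+1,\lambda_j}-g_{j,\lambda_j}),\qquad B_j:=\lambda_j\big(\mu_{j+1}(g_{j,\lambda_j})-\mu_j(g_{j,\lambda_j})\big).$$

Consider $A_j$ first. Write $g=g_{j,\lambda_j}$, $g_+=g_{j+1,\lambda_j}$, and $\chi=\psi_{j+1}-\psi_j$. Then $0\le\chi\le4\beta_j(c)\le4\lambda_j$, so $\chi\le5\lambda_jg_+$. Also $\lambda_j(g_+-g)=\chi(1-g)(1-g_+)$. Consequently,
$$0\le\chi-\lambda_j(g_+-g)\le2\chi g_+\le10\lambda_jg_+^2.$$
Since $[\lambda_j/2,\lambda_j]\subset\Lambda_{j+1}$, we have $\lambda_j\mu_{j+1}(g_+^2)\le2L_{j+1}$. Integrating against $\mu_{j+1}$ and summing, we get
$$0\le E^*-\sum_jA_j\le20L.\tag{23}$$

Next consider $B_j$. On $[\lambda_j,2\lambda_j]\subset\Lambda_j$ we have $g_{j,\lambda}\ge g_{j,\lambda_j}/2$, so $\lambda_j\mu_j(g_{j,\lambda_j}^2)\le4L_j$. Moreover, $\sum_{j\ge i}\sigma_j\le2\sigma_i$. Thus (20), Cauchy–Schwarz, and (21) give
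$$\Delta:=\sum_j|B_j|\lesssim\sqrt{\Gamma L}+\Gamma+\sum_i\sum_{n\in I_i}c_n\sigma_inf(n)\le\sqrt{\Gamma L}+\Gamma+\sqrt{\Gamma E}.$$

By (23), $L\le E^*+\Delta$ and $E^*\le21L+\Delta$. Use (22), and absorb the square roots by means of $\sqrt{uv}\le\eta u+v/\eta$ with a small absolute $\eta$. We arrive at an absolute constant $C_1\ge1$ such that
$$E\le C_1(L+\Gamma)\qquad\text{and}\qquad L\le C_1(E+\Gamma).\tag{24}$$

We now apply this to two weights $a$ and $b$ satisfying
$$\sum_na_n\phi_n\le\sum_nb_n\phi_n\quad\text{on }\mathbb T.\tag{25}$$
If $b=0$ then $a=0$, so assume $b\ne0$. The mean of $\phi_n$ over $[0,1/N_j]$ is comparable to $\min\{1,n^2/N_j^2\}$. Hence (25) implies $\beta_j(a)\lesssim\beta_j(b)$. Set
$$\lambda_j:=\sum_{i=j}^J2^{i-j}\beta_i(a+b).$$
For every $M\ge1$, the vector $M\boldsymbol\lambda$ is admissible for both weights. Using $r_j\le2^{j-i}r_i$ for $j\le i$, and then (9), we see that
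$$\Gamma:=\Gamma(\boldsymbol\lambda)\le2\sum_ir_i^2\beta_i(a+b)\lesssim\sum_ir_i^2\beta_i(b)\lesssim E(b).\tag{26}$$

Indicate the weight by a superscript, and let $\lambda\in\Lambda_j$. Then $\psi_j^a\le\psi_j^b+4\lambda$. Indeed, the terms of $\sum b_n\phi_n$ missing from $\psi_j^b$ total at most $4\lambda_j$ if $j<J$, and none are missing if $j=J$. Where $\psi_j^a\ge8\lambda$, it follows that $\psi_j^a\le2\psi_j^b$. Elsewhere, $g^a_{j,M\lambda}\le\psi_j^a/(M\lambda)\le(9/M)g^a_{j,\lambda}$. So, everywhere on $\mathbb T$,
$$g^a_{j,M\lambda}\le\max\Big\{2g^b_{j,M\lambda},\ \frac9Mg^a_{j,\lambda}\Big\}.$$
Squaring, integrating, and changing variables, we find
$$L(a,M\boldsymbol\lambda)\le4L(b,M\boldsymbol\lambda)+\frac{81}ML(a,\boldsymbol\lambda).$$
Three applications of (24) now give
$$E(a)\le4C_1^2\big(E(b)+M\Gamma\big)+\frac{81C_1^2}M\big(E(a)+\Gamma\big)+C_1M\Gamma.$$
Choose $M=162C_1^2$ and use (26). We conclude that there is an absolute constant $C\ge1$ such that
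$$\text{(25) implies }\quad E(a)\le C\,E(b).\tag{27}$$

## 7. An affine isometry for every nonexpansive mapping.

The assumption $f(n)\ge\varepsilon n$ is not needed in (27). If $(x_n)$ satisfies (4), then so does $(x_n,\varepsilon n)$ in $X\times\mathbb R$, and we may let $\varepsilon\to0$.

We finish by convex duality, in the manner of Linial, London, and Rabinovich [10]. Put
$$F_n(\theta):=|1+e^{i\theta}+\dots+e^{i(n-1)\theta}|^2,$$
so that $\phi_n=\phi_1F_n$ and $F_1=1$. As $\nu$ ranges over the finite positive measures on $\mathbb T$, the vectors $(\nu(F_n))_{n\le n_*}$ form a convex cone. This cone is closed by weak* compactness, since the first coordinate is the mass of $\nu$.

We claim that the cone meets the box $\prod_{n\le n_*}[f(n)^2,Cf(n)^2]$. If not, some linear functional is nonnegative on the cone and negative on the box. Write its coefficient vector as $b-a$, where $a$ and $b$ are weights with disjoint supports. Testing it on point masses and multiplying by $\phi_1$ gives (25). Testing it on the appropriate corner of the box gives $CE(b)-E(a)<0$. This contradicts (27).

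The measures so obtained have mass at most $Cf(1)^2$. A weak* cluster point $\nu$, as $n_*\to\infty$, therefore works for all $n$. On $L^2(\nu;\mathbb C)$, regarded as a real Hilbert space, define the affine isometry
$$(\mathbf R_\nu u)(\theta):=e^{i\theta}u(\theta)+1.$$
Then $\|\mathbf R_\nu^n0\|^2=\nu(F_n)$, and we have reached our main result.

**Theorem 3.** *There is an absolute constant $C$ with the following property. Let $D$ be any subset of a real Hilbert space, let $T\colon D\to D$ be nonexpansive, and let $x\in D$. Then there is a finite positive measure $\nu$ on $\mathbb T$ such that, for every $n\ge1$,*
$$\|T^nx-x\|^2\le\|\mathbf R_\nu^n0\|^2=\int_{\mathbb T}\frac{\sin^2(n\theta/2)}{\sin^2(\theta/2)}\,d\nu(\theta)\le C\,\|T^nx-x\|^2.$$
*Here the integrand equals $n^2$ at $\theta=0$.*

In particular, along any given sequence of indices, the two orbits return to their starting points together, stay bounded together, and blow up together.

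Combining Theorem 3 with (10) and the bound $F_n(\theta)\le\min\{n^2,\pi^2/\theta^2\}$, we also obtain
$$\max_{n\le N}\|T^nx-x\|^2\asymp\frac1N\sum_{n=1}^N\|T^nx-x\|^2\asymp\int_{(-\pi,\pi]}\min\{N^2,\theta^{-2}\}\,d\nu(\theta).$$
This is the counterpart of (2) for arbitrary $T$. Indeed, $\mathbf R$ corresponds to the measure with mass $4\xi_k^2\sin^2(\pi/k!)$ at $2\pi/k!$. For $N=K!$ with $K\ge2$, the last integral is then comparable to $\sum_{k=2}^K\xi_k^2$.

## 8. Suborbits that must blow up.

The indices $s_n$ in (2) were tailored to one operator. Which indices work for all mappings? Let $T\colon X\to X$ be nonexpansive and fixed-point-free. Then $f(n)=\|T^nx-x\|$ is unbounded by [5]. Take $\nu$ from Theorem 3.

First, each set $A=\{n:f(n)\le r\}$ has density zero. This is the familiar difference-set argument, and it needs no Hilbert structure. If $A$ had positive upper density, there would be a finite maximal family of pairwise disjoint translates $A+t_i$ with $t_i\ge0$. Every $n\ge0$ would then satisfy $n+a=a'+t_i$ for some $a,a'\in A$ and some $i$. By (4),
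$$f(n)\le f(n+a)+f(a)\le2r+\max_if(t_i),$$
which is impossible.

Theorem 3 transfers this to much thinner sequences. Call a sequence of positive integers $(n_j)$ *Hartman equidistributed* if the Cesàro means of $e^{in_j\theta}$ tend to $0$ for every nonzero $\theta\in\mathbb T$. Gaussian kernels on a Hilbert space are positive definite. So Herglotz's theorem provides a probability measure $\omega$ with
$$\exp(-\|\mathbf R_\nu^n0\|^2)=\int e^{in\theta}\,d\omega(\theta).$$
Along every Hartman equidistributed sequence, the Cesàro means of this expression tend to $\omega(\{0\})$. Taking $n_j=j$ and using the previous paragraph shows that $\omega(\{0\})=0$. Hence the Cesàro means of $\exp(-Cf(n_j)^2)$ tend to $0$ along every such sequence. That is, $f(n_j)\to\infty$ in density.

For mere unboundedness there is an exact answer. A set $Q\subset\mathbb Z$ is a *Kazhdan set* if there is $\alpha>0$ such that
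$$\sup_{n\in Q}\|U^nu-u\|\ge\alpha\|u\|$$
for every unitary $U$ without nonzero fixed vectors and every vector $u$; see [1].

Let $S$ be an infinite set of positive integers such that $Q=S\cup\{1\}$ is Kazhdan. Suppose that $f$ were bounded on $S$. Then $B:=\sup_{n\in Q}\|\mathbf R_\nu^n0\|$ is finite, which forces $\nu(\{0\})=0$. So multiplication by $e^{i\theta}$ on $L^2(\nu)$ is a unitary $U$ without nonzero fixed vectors. For $\eta>0$, the function $u_\eta=\mathbf 1_{\{|\theta|>\eta\}}/(1-e^{i\theta})$ satisfies $\|U^nu_\eta-u_\eta\|\le\|\mathbf R_\nu^n0\|$. Hence $\|u_\eta\|\le B/\alpha$. Letting $\eta\to0$ gives $f(n)\le\|\mathbf R_\nu^n0\|\le2B/\alpha$ for all $n$, a contradiction.

Conversely, suppose that $Q$ is not Kazhdan. We use Guichardet's construction (see [3, Chapter 2]). Choose unitaries $U_i$ without nonzero fixed vectors, and unit vectors $u_i$, with $\sup_{n\in Q}\|U_i^nu_i-u_i\|\le2^{-i}$. On the direct sum, set
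$$T(y_i)_i:=\big(u_i+U_i(y_i-u_i)\big)_i.$$
This affine isometry is well defined because $1\in Q$, and $T^n0$ is bounded on $S$. The only candidate for a fixed point is $(u_i)_i$, which is not square-summable. To summarize:

**Theorem 4.** *(i) Let $T\colon X\to X$ be nonexpansive and fixed-point-free, let $x\in X$, and let $(n_j)$ be Hartman equidistributed. Then $\|T^{n_j}x\|\to\infty$ along a set of $j$ of density one.*

*(ii) Let $S$ be an infinite set of positive integers. Every orbit of every fixed-point-free nonexpansive mapping of a Hilbert space is unbounded along $S$ if and only if $S\cup\{1\}$ is a Kazhdan set.*

For example, $\{2^k+k:k\ge0\}$ is a Kazhdan set, while $\{2^k:k\ge0\}$ is not [1, Section 1a]. So a suborbit that blows up can always be found among the indices $2^k+k$, but not always among the indices $2^k$.

## 9. Epilogue.

Some constant is unavoidable in Theorem 3. Take $Tt=\max\{t-1,0\}$ on $\mathbb R$ and $x=2$, so that the first three distances are $1,2,2$. If $C=1$ were possible, then $\nu(F_1)=1$ and $\nu(F_2)=4$ would force $\nu$ to be the unit mass at $0$. But then $\nu(F_3)=9\ne4$. We have made no attempt to optimize $C$, and we do not know its best value.
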